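\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\calP}{\mathcal P}
\newcommand{\calL}{\mathcal L}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\Err}{Err}

\title[Realization of decomposable distances]{Realization of decomposable
distances on simplexes: a sharp logarithmic obstruction}
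\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zaev proved that the invariant Kantorovich distance on the simplex of invariant
measures of a homeomorphism is decomposable: it is the transport extension of
its restriction to the extreme points. We determine, for the exponent $p=1$, how
far this property is from a characterization. We construct a Choquet simplex
with a bounded lower semicontinuous decomposable distance that has no
bi-Lipschitz realization by the invariant measures of any group of
homeomorphisms of a bounded Polish metric space. If a realization contracts by at
most a constant factor, then it stretches some distances of size at most $t$ to
order $t\log(1/t)$. This is sharp. For every such distance $D\le 1$ on a
metrizable Choquet simplex, $D\log(\ee/D)$ is realized on the extreme points by a
minimal binary subshift with that simplex, up to scale and with distortion
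arbitrarily close to $1$. We also find all concave functions that can replace
$t\log(\ee/t)$ when bounded distortion is allowed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the inverse problem for invariant optimal transport: which
distances on a simplex come from a dynamical system?

We begin with the basic example. Let a group $\G$ act by homeomorphisms on a
bounded Polish metric space $(X,d)$, and diagonally on $X\times X$. Write
$\calP_\G(X)$ for the set of invariant Borel probability measures with the weak
topology, and $\Pi(\mu,\nu)$ for the set of transport plans between $\mu$ and
$\nu$. The \textbf{invariant Kantorovich distance} is
$$
W(\mu,\nu):=\inf\left\{\int d(a,b)\,d\pi\colon\
\pi\in\Pi(\mu,\nu)\cap\calP_\G(X\times X)\right\}.
$$
For $\G=\Z$ this is a form of the $\bar\rho$-distance of Gray, Neuhoff and
Shields \cite{GNS}. On a subshift, the same formula with the cost
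$1_{\{a_0\neq b_0\}}$ gives Ornstein's distance $\bar d$.

If $X$ is compact and $\G=\Z$, then $K=\calP_\Z(X)$ is a metrizable Choquet
simplex. Thus each $x\in K$ is the barycenter of a unique probability measure
$\tilde x$ on the set $\partial_eK$ of extreme points. The distance $D=W$ is
bounded and lower semicontinuous, and Zaev \cite[Theorem 6.1]{Zaev} proved that
\begin{equation}\label{decomp}
D(x,y)=\inf\left\{\int D\,d\lambda\colon\ \lambda\in\Pi(\tilde x,\tilde y)\right\},
\qquad x,y\in K.
\end{equation}

\begin{definition}
A \textbf{decomposable pair} $(K,D)$ consists of a metrizable Choquet simplex $K$
and a lower semicontinuous distance $D\colon K\times K\to[0,1]$ satisfying
\eqref{decomp}.

A \textbf{model} of $K$ consists of a group $\G$ acting by homeomorphisms on a
bounded Polish metric space $(X,d)$ and a continuous affine injection
$x\mapsto\mu_x$ of $K$ into $\calP_\G(X)$ that sends extreme points to extreme
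points. It is a \textbf{subshift model} if $X\subset\{0,1\}^\Z$ is a minimal
subshift with a compatible metric and the injection is onto $\calP_\Z(X)$.
\end{definition}

By a theorem of Downarowicz \cite{Dow}, every metrizable Choquet simplex has a
subshift model. Downarowicz and Serafin \cite{DS} later described the entropy
functions that can accompany a given simplex. Formula \eqref{decomp} suggests the
corresponding problem for distances.

\begin{question}
Is \eqref{decomp} the only restriction on $W$, at least up to constants? That is,
does every decomposable pair have a model in which $W$ is bi-Lipschitz equivalent
to $D$?
\end{question}

The answer is negative, and the discrepancy is exactly one logarithm.

\begin{theorem}\label{intro}
\leavevmode
\begin{enumerate}
\item There is a decomposable pair $(K_*,D_*)$ with countably many extreme points
and the following property. If a model of $K_*$ satisfies
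$W(\mu_x,\mu_y)\ge cD_*(x,y)$ on $\partial_eK_*$ for some $c>0$, then for some
$c'>0$ and all small $t>0$,
$$
\sup\{W(\mu_x,\mu_y)\colon x,y\in\partial_eK_*,\ D_*(x,y)\le t\}
\ge c'\,t\log(1/t).
$$
\item For every $\kappa>1$, every decomposable pair $(K,D)$ has a subshift model
such that, for all $x,y\in\partial_eK$ and $t=D(x,y)$,
$$
t\log(\ee/t)\le W(\mu_x,\mu_y)\le\kappa\, t\log(\ee/t).
$$
\end{enumerate}
\end{theorem}

The two parts are particular cases of Theorems \ref{lower} and \ref{upper}.
Together those theorems give a complete classification (Theorem \ref{main}). Let
$\varphi$ be a continuous concave nondecreasing map of $[0,1]$ onto itself. Then
every decomposable pair has a model with $W$ bi-Lipschitz equivalent to
$\varphi(D)$ on the extreme points if and only if
$$
\frac{\varphi(t)}{t\log(\ee/\varphi(t))}
$$
is within a constant factor of a nonincreasing function. We treat only the
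exponent $p=1$ and bounded ground metrics, and we do not claim that $\kappa=1$ is
attainable.

Here is the reason for the obstruction. Take a long chain of ergodic measures,
each weakly close to a mixture $(1-\eta)\nu+\eta\nu_j$ with $\eta$ small.
Transport along the chain must pay for moving the small part along
$\nu_0,\nu_1,\dots$. Since $X$ is bounded, this motion separates the ends of the
chain by only $O(\eta)$. If the ends are far apart, there is a second cost, and
the two costs add. Formula \eqref{decomp} and semicontinuity account only for
their maximum. Repeating this at $\log(1/t)$ scales gives the lower bound. The
upper bound comes from a construction that pays this additional cost at every
scale and controls the total.

Let us describe the closest earlier work. The realization theorems of
\cite{Dow,DS} do not prescribe a distance. Vershik \cite{Ver} studies iterated
Kantorovich metrics on projective limits of simplexes, and Jacelon \cite{Jac}
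studies simplexes of traces with metrics that induce their topology. Aaronson,
Danilenko, Ku{\l}aga-Przymus, Lema\'nczyk and Austin \cite{ADKL} give a dynamical
characterization of $\bar d$-separability. Without dynamics, Andoni, Naor and
Neiman \cite{ANN} show that for $p>1$ the power $1/p$ of any finite metric embeds
almost isometrically in the $p$-Wasserstein space over $\R^3$. We know of no
published counterpart of either part of Theorem \ref{intro}. The accumulation of
defects over successive weak limits is inspired by the theory of symbolic
extensions of Boyle and Downarowicz \cite{BD}. Other borrowed ideas are credited
where they are used.

Section 2 collects facts about simplexes. Section 3 contains the example and the
lower bound. Section 4 approximates a decomposable pair by finite simplexes, and
Section 5 turns this approximation into binary words. Section 6 proves the
realization theorem and the classification.

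\section{Preliminaries: simplexes, gauges and affine Lipschitz functions}

For a distance $\rho$ on a countable set $Q$, we write $\hat\rho$ for the usual
Kantorovich distance on $\calP(Q)$. The notation $f\asymp g$ means that
$C^{-1}g\le f\le Cg$ for some constant $C$.

\begin{definition}
A \textbf{gauge} is a continuous concave nondecreasing function
$\varphi\colon[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. We put
$\varphi(t)=1$ for $t>1$.
\end{definition}

A gauge is subadditive, $\varphi(t)/t$ is nonincreasing, and $\varphi(t)\ge t$ on
$[0,1]$. The main example is
$$
\omega(t):=\int_0^1\min(1,t/s)\,ds,\qquad
\omega(t)=t\log(\ee/t)\ \text{ for } t\le1.
$$

Let $K$ be a metrizable Choquet simplex and $A(K)$ the Banach space of continuous
affine functions on it. We regard $K$ as a subset of $A(K)^*$. We use two
classical facts; see \cite{Alf,Phe}.
\begin{itemize}
\item[(C1)] If $h$ is continuous and convex on $K$, then
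$x\mapsto\int h\,d\tilde x$ is affine and upper semicontinuous. It is therefore
the pointwise limit of a decreasing sequence from $A(K)$.
\item[(C2)] An extreme point $x$ is the barycenter of $\delta_x$ only. By
compactness, if $m_n\in\calP(K)$ and $\bary(m_n)\to x$, then $m_n\to\delta_x$.
\end{itemize}

For a decomposable pair $(K,D)$, let $\calL$ be the set of $f\in A(K)$ that are
$1$-Lipschitz for $D$. For $F\subset\calL$ put
$D_F(x,y):=\sup_{f\in F}|f(x)-f(y)|$, with $D_\emptyset=0$.

\begin{lemma}\label{dual}
Let $(K,D)$ be a decomposable pair.
\begin{enumerate}
\item There are $f_1,f_2,\ldots\in\calL$ with $D=D_{\{f_1,f_2,\dots\}}$.
\item Let $C,\tau>0$. If $h\in A(K)$ and $|h(x)-h(y)|\le CD(x,y)+\tau$ for all
$x,y$, then $\|h-h'\|_\infty\le\tau$ for some $h'\in C\calL$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{decomp}, $D$ is jointly convex. Such a distance comes from a norm
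(cf.\ \cite{CF}); we recall why. Suppose that $x-y=x'-y'$, and put
$z_i=\frac1n(y'+ix+(n-1-i)y)$ for $0\le i<n$. Replacing $y'$ by $x'$ in this
formula gives $z_{i+1}$, so $D(z_i,z_{i+1})\le D(x',y')/n$. Also $D(y,z_0)$ and
$D(z_{n-1},x)$ are at most $1/n$. Hence $D(x,y)\le D(x',y')$, and equality holds
by symmetry. Convexity and the triangle inequality give
$D(y,y+r(x-y))=rD(x,y)$ for $r\in[0,1]$.

Let $A_0=\{z\in A(K)^*\colon z(1)=0\}$. By the Hahn--Banach theorem and the Jordan
decomposition, the ball of radius $2r$ in $A_0$ is $r(K-K)$. The preceding
paragraph shows that $N(r(x-y)):=rD(x,y)$ is a well-defined norm on $A_0$. The set
$$
\{N\le1\}\cap r(K-K)=\{r(x-y)\colon D(x,y)\le1/r\}
$$
is weak$^*$ compact by lower semicontinuity. By the Krein--\v Smulian theorem,
$\{N\le 1\}$ is weak$^*$ closed. Its polar is $\calL$, so the bipolar theorem gives
$D=D_\calL$. Since $A(K)$ is separable, (1) follows.

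If (2) fails, there is $z\in A(K)^*$ of norm one with
$z(h)\ge\sup_{C\calL}z+\tau$. Since $\calL$ contains the constants, $z\in A_0$,
and so $z=(x-y)/2$ for some $x,y\in K$. Then (1) gives
$h(x)-h(y)\ge CD(x,y)+2\tau$, a contradiction.
\end{proof}

\section{Logarithmic lower bound}

We first prove an inequality for $W$ that goes beyond \eqref{decomp}.

\begin{lemma}\label{chain}
Let $\G$ act by homeomorphisms on a Polish metric space $(X,d)$ with $d\le1$. Let
$\nu,\nu_0,\dots,\nu_n$ be extreme points of $\calP_\G(X)$, and let $c>0$ satisfy
$$
W(\nu,\nu_j)\ge c\quad(0\le j\le n),\qquad
w_j:=W(\nu_{j-1},\nu_j)\le c\quad(1\le j\le n).
$$
Let $0<\eta<1$. Suppose that $\mu_j^N\in\calP_\G(X)$ converge to
$(1-\eta)\nu+\eta\nu_j$ as $N\to\infty$, and that $W(\mu_0^N,\mu_n^N)\ge b$ for all
$N$. Then
$$
\liminf_{N\to\infty}\sum_{j=1}^nW(\mu_{j-1}^N,\mu_j^N)
\ge\eta\sum_{j=1}^nw_j+c(b-\eta).
$$
\end{lemma}

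\begin{proof}
Choose invariant plans between $\mu^N_{j-1}$ and $\mu^N_j$ that are optimal up to
$1/N$. Let $\gamma^N\in\calP(X^{n+1})$ be the law of the Markov chain with these
consecutive marginals. Such a law is unique, so it is invariant under the
diagonal action. The sequence $\gamma^N$ is tight. Pass to a subsequence that
realizes the lower limit and converges to the law of a random vector
$(Z_0,\dots,Z_n)$. This law is invariant, the lower limit equals
$\sum_j\E\,d(Z_{j-1},Z_j)$, and $\E\,d(Z_0,Z_n)\ge b$.

An invariant measure dominated by an extreme one is proportional to it. Applied
to $\nu\wedge\nu_j$, this shows that $\nu\perp\nu_j$. Choose a Borel set $A$ with
$\nu(A)=0$ and $\nu_j(A)=1$ for all $j$. Each element of $\G$ preserves $A$ up to a
set that is null for all these measures. The events $B_j=\{Z_j\in A\}$ have
probability $\eta$. Put
$$
\lambda_j=\PP(B_j\setminus B_{j-1})=\PP(B_{j-1}\setminus B_j),\qquad
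r_j=\E\big[d(Z_{j-1},Z_j);\,B_{j-1}^c\cap B_j^c\big].
$$
The law of $(Z_{j-1},Z_j)$ restricted to $A\times A$ is invariant and has mass
$\eta-\lambda_j$. Its marginals are dominated by $\nu_{j-1}$ and $\nu_j$, hence
proportional to them. Its cost is therefore at least $(\eta-\lambda_j)w_j$. In the
same way, each of $A\times A^c$ and $A^c\times A$ contributes at least
$c\lambda_j$. Since $w_j\le c\le1$,
$$
\E\,d(Z_{j-1},Z_j)\ge(\eta-\lambda_j)w_j+2c\lambda_j+r_j
\ge\eta w_j+c(\lambda_j+r_j).
$$
Now use $d\le1$ on $\bigcup B_j$ and the triangle inequality on its complement:
$$
b\le\E\,d(Z_0,Z_n)\le\PP\Big(\bigcup_jB_j\Big)+\sum_jr_j
\le\eta+\sum_j(\lambda_j+r_j).
$$
The last two displays prove the lemma.
\end{proof}

\begin{example}[The pair $(K_*,D_*)$]
For $h\ge0$ and $\sigma\in\N^h$, consider the finite chain
$$
I_\sigma=\{(\sigma,j2^{-h})\colon 0\le j\le2^h\}.
$$
Let $E'$ be the union of all these chains, and let $E=E'\cup\{o\}$ with one extra
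point $o$. Give two points $(\sigma,t)$, $(\sigma,t')$ of the same chain the
distance $|t-t'|$, and give all other pairs of distinct points the distance $1$.
Let $K_*=\calP(E)$, and let $D_*$ be the corresponding Kantorovich distance. We
identify $w\in E$ with $\delta_w$.

To define the topology, let $\mathsf t(t)=1-|2t-1|$ be the tent map. The two
points of $I_\emptyset$ are called roots. Every other point of $E'$ has a parent
$$
p(\sigma N,t):=(\sigma,\mathsf t(t)),
$$
where $\sigma N$ is $\sigma$ followed by $N\in\N$. Give $K_*$ the weakest topology
in which the following functions are continuous:
$$
f_u(m):=\sum_{i\ge0}2^{-i}\,m\{w\in E'\colon p^i(w)=u\},\qquad u\in E'.
$$
If $\sigma N^k$ denotes $\sigma$ followed by $k$ copies of $N$, then
\begin{equation}\label{limit}
\delta_{(\sigma N^k,t)}\longrightarrow
(1-2^{-k})\delta_o+2^{-k}\delta_{(\sigma,\mathsf t^k(t))}
\qquad(N\to\infty),
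\end{equation}
because each $f_u$ takes the same value on both sides for large $N$.
\end{example}

\begin{proposition}
$(K_*,D_*)$ is a decomposable pair, and $\partial_eK_*=E$.
\end{proposition}

\begin{proof}
The operator $(Pf)_u=\sum_{p(w)=u}f_w$ is a contraction of $\ell^1(E')$, and
$(f_u(m))_u=(1-\frac12P)^{-1}(m|_{E'})$. So $m\mapsto(f_u(m))_u$ is an affine
bijection of $K_*$ onto
$$
\Big\{f\in[0,1]^{E'}\colon\ f\ge\tfrac12Pf,\quad
\sum_{u\text{ a root}}f_u+\tfrac12\sum_{u\text{ not a root}}f_u\le1\Big\}.
$$
This set is closed in the product topology by Fatou's lemma. Thus $K_*$ is a
metrizable compact convex set. Its extreme points are the Dirac measures. A
probability measure $m$ on $E$ has barycenter $m$, as one sees by evaluating the
$f_u$. Hence $K_*$ is a simplex, and \eqref{decomp} holds by definition.

It remains to prove lower semicontinuity. Let $E_N$ consist of $o$ and the chains
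$I_\sigma$ for which the length and all entries of $\sigma$ are at most $N$. Define
a Markov operator $R_N\colon\calP(E)\to\calP(E_N)$ by
$$
R_N\delta_w=(1-2^{-k})\delta_o+2^{-k}\delta_{p^k(w)},
$$
where $k\ge0$ is least with $p^k(w)\in E_N$. For $u\in E_N\cap E'$ we have
$f_u\circ R_N=f_u$, and these functions are affine coordinates on $\calP(E_N)$. So
$R_N$ is continuous. The number $k$ is constant on each chain, $\mathsf t^k$ is
$2^k$-Lipschitz, and $D_*\le 1$. Therefore $R_N$ does not increase $D_*$. Finally,
$R_Nm\to m$ in total variation. Thus $D_*(m,m')=\sup_ND_*(R_Nm,R_Nm')$ is a
supremum of continuous functions.
\end{proof}

For a model of $K_*$ define, with $x,y$ ranging over $E$,
$$
M_-(s)=\inf_{D_*(x,y)\ge s}W(\mu_x,\mu_y),\qquad
M_+(t)=\sup_{D_*(x,y)\le t}W(\mu_x,\mu_y).
$$

\begin{theorem}[Lower bound]\label{lower}
Consider a model of $K_*$ with $d\le1$, and put $c=M_-(1)$. Let $s=2^{-a}$,
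$a\in\N$, satisfy $M_-(s)>0$ and $M_+(s)\le c$. Put
$k=\lceil\log_2(2/M_-(s))\rceil$. Then for every $t=2^{-h}$ with integer $h\ge a$,
$$
\frac{M_+(t)}{t}\ge\frac c2\cdot\frac{M_-(s)}{s}
\left(1+\frac{\log_2(s/t)}{k}\right).
$$
\end{theorem}

\begin{proof}
Let $\Lambda(\sigma)$ be the sum of $W(\mu_x,\mu_y)$ over consecutive points $x,y$
of $I_\sigma$, and let $\Lambda_h=\sup_{\sigma\in\N^h}\Lambda(\sigma)$. For $h\ge a$
each chain splits into $1/s$ arcs of $D_*$-length $s$, so
$$
M_-(s)/s\le\Lambda_h\le2^hM_+(2^{-h}).
$$

Fix $\sigma\in\N^h$ with $h\ge a$. Apply Lemma \ref{chain} to each of the $1/s$
arcs of $I_{\sigma N^k}$, with $\nu=\mu_o$, $\eta=2^{-k}$ and $b=M_-(s)$. The
convergence hypothesis follows from \eqref{limit}. The measures
$\nu_{j-1},\nu_j$ correspond to consecutive points of $I_\sigma$, so
$w_j\le M_+(s)\le c$ and $W(\nu,\nu_j)\ge c$. The map $p^k$ covers every edge of
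$I_\sigma$ exactly $2^k$ times, so the terms $\eta w_j$ from all arcs add up to
$\Lambda(\sigma)$. Since $\eta\le b/2$, we obtain
$$
\Lambda_{h+k}\ge\Lambda_h+\frac{cM_-(s)}{2s}\qquad(h\ge a).
$$
Consequently
$\Lambda_h\ge\frac{M_-(s)}s\big(1+\frac c2\lfloor\frac{h-a}k\rfloor\big)$. This
implies the claim, because $c\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intro}(1)]
Rescale $d$ so that $d\le1$. By assumption $M_-(s)>0$ for all $s\in(0,1]$. If
$M_+(s)>M_-(1)$ for all $s>0$, there is nothing to prove. Otherwise apply Theorem
\ref{lower} with one fixed small $s$, and use the monotonicity of $M_+$.
\end{proof}

\section{Approximation by finite simplexes}

Lazar and Lindenstrauss \cite{LL} proved that a metrizable simplex is a projective
limit of finite simplexes. We need a version that respects the distance.
Throughout this section $(K,D)$ is a decomposable pair and $G$ is a gauge with
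$G(t)/t\to\infty$ as $t\to0$. The smoothing below, and the use of a gauge with
infinite slope, follow ideas from the theory of Lipschitz-free spaces
\cite{GK,Kal}.

\begin{lemma}\label{partition}
Let $F\subset\calL$ be finite, $\kappa>1$ and $0<\eta\le1$. There are a finite set
$Q\subset K$ on which $\rho:=G(D_F)$ is a distance, a continuous affine map
$\alpha\colon K\to\calP(Q)$, and a finite set $F'\subset\calL$, such that for all
$x,y\in K$,
$$
D_F(\bary\alpha(x),x)\le\eta,\qquad
\hat\rho(\alpha(x),\alpha(y))\le\kappa\,G(D_{F'}(x,y)).
$$
\end{lemma}

\begin{proof}
Regard $F$ as an affine map into $(\R^F,|\cdot|_\infty)$. The convex set $Y=F(K)$
has diameter at most $1$. If it is a point, take $Q$ to be a point. Assume that it
is not.

\emph{Step 1: a map that need not be affine.} Let $\zeta$ be a random point with a
smooth density, compactly supported in the relative interior of $Y$. Put
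$r=\eta/3$ and $\zeta_x=(1-r)F(x)+r\zeta\in Y$. For some $C>0$, the densities of
$\zeta_x$ and $\zeta_y$ differ by at most $CD_F(x,y)$ in $L^1$. Choose
$r'\in(0,r]$ with $\kappa_0:=1+CG(r')<\kappa$. Choose a finite $Q\subset K$ on which
$F$ is injective, and a Borel map $\mathsf q\colon Y\to Q$ with
$|F(\mathsf q(z))-z|_\infty\le r'$. Let $\Phi(x)\in\calP(Q)$ be the law of
$\mathsf q(\zeta_x)$.

For $m\in\R^Q$, let $\|m\|$ be the supremum of $\sum_qu(q)m_q$ over all
$u\colon Q\to[-1,1]$ that are $1$-Lipschitz for $\rho$. Then $\|m\|\le|m|_1$, and
$\|m-m'\|=\hat\rho(m,m')$ for probability vectors. We claim that
\begin{gather*}
D_F(\bary\Phi(x),x)\le2r,\qquad|\Phi(x)-\Phi(y)|_1\le CD_F(x,y),\\
\|\Phi(x)-\Phi(y)\|\le\kappa_0G(D_F(x,y)).
\end{gather*}
The first two bounds are immediate. For the third, extend a test function $u$
from $F(Q)$ to a function $\bar u$ on $Y$ that is $1$-Lipschitz for
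$G(|z-z'|_\infty)$. Then $|u\circ\mathsf q-\bar u|\le G(r')$, and hence
$$
|\E u(\mathsf q(\zeta_x))-\E u(\mathsf q(\zeta_y))|
\le G(D_F(x,y))+CG(r')D_F(x,y)\le\kappa_0G(D_F(x,y)).
$$

\emph{Step 2: a continuous affine map with additive errors.} For a map
$\beta\colon K\to\R^Q$ and a pseudometric $D'$, let $\Err(\beta,D')(x,y)$ be the
maximum of the four numbers
\begin{gather*}
\operatorname{dist}_{\ell^1}(\beta(x),\calP(Q)),\qquad
\Big|\sum_q\beta_q(x)F(q)-F(x)\Big|_\infty-2r,\\
|\beta(x)-\beta(y)|_1-CD'(x,y),\qquad
\|\beta(x)-\beta(y)\|-\kappa_0G(D'(x,y)).
\end{gather*}
This quantity is nonnegative, convex in $\beta$, and nonincreasing in $D'$. Put
$\beta^\infty(x)=\int\Phi\,d\tilde x$. Step 1, formula \eqref{decomp} and Jensen's
inequality give $\Err(\beta^\infty,D)=0$.

Each $\Phi_q$ is a smooth function of $F(x)$, hence a difference of continuous
convex functions. By (C1), $\beta^\infty$ is the pointwise limit of a uniformly
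bounded sequence of continuous affine maps $\beta^N$. With $f_i$ as in Lemma
\ref{dual}, the continuous functions $\Err(\beta^N,D_{\{f_1,\dots,f_N\}})$ tend to
zero pointwise and boundedly, hence weakly in $C(K\times K)$. By Mazur's theorem,
for every $\tau>0$ some finite convex combination of them is at most $\tau$. The
same combination $\beta$ of the maps $\beta^N$ satisfies
$\Err(\beta,D_{F''})\le\tau$ for a finite $F''\subset\calL$.

\emph{Step 3: removing the errors.} By Lemma \ref{dual}(2), there are
$h_q\in C\calL$ with $\|h_q-\beta_q\|_\infty\le\tau$. Put $n=|Q|$,
$\tau'=2(n+1)\tau$, and
$$
\alpha_q=\frac{h_q+\frac1n\big(1-\sum_{q'}h_{q'}\big)+\tau'}{1+n\tau'},\qquad
F'=F''\cup\{h_q/C\colon q\in Q\}.
$$
Then $\alpha$ maps $K$ into $\calP(Q)$, and $|\alpha-\beta|_1\le B\tau$ with $B$
depending only on $n$. For $t=D_{F'}(x,y)$ we have
$$
\|\alpha(x)-\alpha(y)\|\le\min\{2nCt,\ \kappa_0G(t)+(2B+1)\tau\}.
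$$
There is $t_0>0$, independent of $\tau$, such that $2nCt\le G(t)$ for $t\le t_0$.
If $(2B+1)\tau\le(\kappa-\kappa_0)G(t_0)$, the minimum is at most $\kappa G(t)$ for
all $t$. Since $2r<\eta$, the barycenter condition also holds for small $\tau$.
\end{proof}

Put $\theta_n=1-2^{-n-1}$. We identify $q\in Q$ with a vertex of $\calP(Q)$.

\begin{proposition}\label{finite}
There are finite sets $F_0\subset F_1\subset\dots\subset\calL$ with
$D_{F_n}\uparrow D$, finite sets $Q_n\subset K$ with $|Q_0|=1$ on which
$\rho_n:=\theta_nG(D_{F_n})$ is a distance, and continuous affine maps
$$
\pi_n\colon\calP(Q_{n+1})\to\calP(Q_n),\qquad\gamma_n\colon K\to\calP(Q_n),
$$
with the following properties.
\begin{enumerate}
\item For $q,q'\in Q_{n+1}$, the vector $\pi_nq$ has positive rational entries,
and $\hat\rho_n(\pi_nq,\pi_nq')\le\rho_{n+1}(q,q')$.
\item The map $(\gamma_n)_n$ is an affine homeomorphism of $K$ onto
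$\varprojlim(\calP(Q_n),\pi_n)$.
\item For $x,y\in K$, we have $\hat\rho_n(\gamma_nx,\gamma_ny)\le G(D(x,y))$ and
$\bary(\gamma_nx)\to x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start with $F_0=\emptyset$ and $\eta_0=1$. Given $F_n$ and $\eta_n$, apply Lemma
\ref{partition} with $1<\kappa_n<\theta_{n+1}/\theta_n$ to obtain $Q_n$, $\alpha_n$
and $F_n'$. Put $F_{n+1}=F_n\cup F_n'\cup\{f_{n+1}\}$. Then
\begin{equation}\label{strict}
\hat\rho_n(\alpha_nx,\alpha_ny)\le\theta_n\kappa_nG(D_{F_{n+1}}(x,y)).
\end{equation}
So we can choose $\eta_{n+1}\le2^{-n}$ such that $D_{F_{n+1}}(x,y)\le\eta_{n+1}$
implies $|\alpha_nx-\alpha_ny|_1\le2^{-n}$. This defines all $Q_n$ and $\alpha_n$.

For distinct $q,q'\in Q_{n+1}$, \eqref{strict} gives
$\hat\rho_n(\alpha_nq,\alpha_nq')<\rho_{n+1}(q,q')$. Hence we can choose $\pi_nq$
satisfying (1) with $|\pi_nq-\alpha_nq|_1\le2^{-n}$. As $\alpha_n$ is affine,
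$$
|\pi_nm-\alpha_n(\bary m)|_1\le2^{-n}\quad(m\in\calP(Q_{n+1})),\qquad
|\pi_n\alpha_{n+1}x-\alpha_nx|_1\le2^{1-n}.
$$
The maps $\pi_n$ are $\ell^1$-contractions. Therefore the limits
$\gamma_n:=\lim_k\pi_n\cdots\pi_{k-1}\alpha_k$ exist uniformly, and they satisfy
$\gamma_n=\pi_n\gamma_{n+1}$ and $|\gamma_n-\alpha_n|_1\le2^{2-n}$.

By (1), the maps $\pi_n$ do not increase Kantorovich distances, so \eqref{strict}
gives the inequality in (3). For $f\in F_n$ we have
$|f(\bary\gamma_nx)-f(x)|\le\eta_n+2^{2-n}\|f\|_\infty$. Since $\bigcup F_n$
separates the points of the compact set $K$, it follows that
$\bary(\gamma_nx)\to x$. In particular $(\gamma_n)_n$ is injective.

Finally, let $(m_n)$ lie in the projective limit, and put $x_n=\bary(m_{n+1})$. Then
$|\gamma_kx_n-m_k|_1\le|\gamma_nx_n-m_n|_1\le5\cdot2^{-n}$ for $k\le n$. Any limit
point of $(x_n)$ is thus mapped to $(m_n)$, which proves (2).
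\end{proof}

\section{From finite simplexes to binary words}

Fix a decomposable pair $(K,D)$, a gauge $\psi$ and $\varepsilon\in(0,1/4)$. The
function
$$
g(t):=t^{1-\varepsilon}\omega(t)^\varepsilon=t\log^\varepsilon(\ee/t),
\qquad 0\le t\le 1,
$$
is a gauge with infinite slope at zero. We use Proposition \ref{finite} with
$G=g\circ\psi$. For $b,u\in[0,1]$ put
$$
\chi_b(u):=\int_0^b\min\{1,u/g(s)\}\,ds.
$$
Both $\chi_b$ and $\chi_1-\chi_b$ are concave, nondecreasing and zero at $0$, and
$\chi_b\le b$. Moreover, for $b>0$ and $t\in[0,1]$,
\begin{equation}\label{chi}
\chi_b(g(t))\ge b\,\omega(t/b),\qquad
\chi_1(g(t))\le\frac{\omega(t)}{1-\varepsilon}.
\end{equation}
The first bound holds because $\min\{1,g(t)/g(s)\}\ge\min\{1,t/s\}$. For the
second, integration gives $\chi_1(g(t))=t+t(L-L^\varepsilon)/(1-\varepsilon)$ with
$L=\log(\ee/t)\ge1$.

\subsection*{Blocks}
We define finite metric spaces $(V_n,\Delta_n)$ with surjective label maps
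$\ell\colon V_n\to Q_n$. For $m\in\calP(Q_n)$, let $u_n(m)\in\calP(V_n)$ be the
measure that projects to $m$ and is uniform on each fiber of $\ell$.

Let $V_0=Q_0$. Given $V_n$, let $N_n$ be a common denominator of the vectors
$u_n(\pi_nq)$, $q\in Q_{n+1}$. Let $V_{n+1}$ consist of all tuples
$v=(q;v_1,\dots,v_{N_n})$ such that $q\in Q_{n+1}$ and the points $v_s\in V_n$ have
empirical distribution $u_n(\pi_nq)$. Put $\ell(v)=q$ and
$$
\Delta_{n+1}(v,v')=\max\Big\{\rho_{n+1}(\ell v,\ell v'),\
\frac1{N_n}\sum_s\Delta_n(v_s,v'_s)\Big\}\le1.
$$

\begin{lemma}\label{blocks}
For $m,m'\in\calP(Q_n)$, we have $\hat\Delta_n(u_n(m),u_n(m'))\le\hat\rho_n(m,m')$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Assume the claim for $n$, and let $q,q'\in Q_{n+1}$. By
Proposition \ref{finite}(1), the distance between $u_n(\pi_nq)$ and
$u_n(\pi_nq')$ is at most $\rho_{n+1}(q,q')$. An optimal plan between two
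empirical measures of $N_n$ points can be given by a matching. So there are $v,v'$
with labels $q,q'$ and $\Delta_{n+1}(v,v')=\rho_{n+1}(q,q')$. Apply the same uniform
random permutation to the entries of $v$ and $v'$. This couples $u_{n+1}(q)$ and
$u_{n+1}(q')$ at cost $\rho_{n+1}(q,q')$. Mixing these couplings proves the claim
for $n+1$.
\end{proof}

\subsection*{The additional cost at each level}
Let $\Sigma_n=\prod_{i<n}\{1,\dots,N_i\}$, with the uniform probability. For
$v,v'\in V_n$ and $b\in[0,1]$ we define a function $S^b_{vv'}$ on $\Sigma_n$. It is
zero for $n=0$. For $v,v'\in V_{n+1}$, $\xi\in\Sigma_n$ and $1\le s\le N_n$, put
\begin{gather*}
a^b_{vv'}=\chi_b(\Delta_{n+1}(v,v'))-\frac1{N_n}\sum_s\chi_b(\Delta_n(v_s,v_s')),\\
S^b_{vv'}(\xi,s)=a^b_{vv'}+S^b_{v_sv'_s}(\xi).
\end{gather*}
Jensen's inequality for $\chi_b$ and $\chi_1-\chi_b$ gives
$0\le a^b_{vv'}\le a^1_{vv'}$. By induction, for $v,v'\in V_n$,
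\begin{equation}\label{moments}
0\le S^b_{vv'}\le S^1_{vv'},\qquad\E S^b_{vv'}=\chi_b(\Delta_n(v,v')),\qquad
\E(S^b_{vv'})^2\le2b\,\E S^b_{vv'}.
\end{equation}
The last bound is the classical energy inequality for a bounded potential. Its
inductive step is as follows: if $\E S^2\le2b\,\E S$, $a\ge0$ and $a+\E S\le b$,
then
$$
\E(a+S)^2\le2a(a+\E S)+2b\,\E S\le2b(a+\E S).
$$

The next lemma says that the cost along a path cannot concentrate on a small part
of $\Sigma_n$. Such concentration is what caused the loss in Lemma \ref{chain}.
For $q,q'\in Q_n$ put
$$
d_n^-(q,q'):=\tfrac\varepsilon2(1-2\varepsilon)\,\theta_n\,
\omega\big(\psi(D_{F_n}(q,q'))\big).
$$

\begin{lemma}\label{path}
Let $v^0,\dots,v^m\in V_n$ and $S=\sum_{i=1}^mS^1_{v^{i-1}v^i}$. Then
$$
\tfrac14\,\E(1-\ee^{-2\varepsilon S})\ge d_n^-(\ell v^0,\ell v^m).
$$
\end{lemma}

\begin{proof}
Put $t_i=\psi(D_{F_n}(\ell v^{i-1},\ell v^i))$ and $t=\sum t_i$. By subadditivity,
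$t\ge\psi(D_{F_n}(\ell v^0,\ell v^m))$. We may assume $t>0$, and below we sum only
over $i$ with $t_i>0$. Let $b_i=t_i/t$, $Y_i=S^{b_i}_{v^{i-1}v^i}$ and
$Y=\sum Y_i\le S$. Since $\Delta_n(v^{i-1},v^i)\ge\theta_ng(t_i)$, concavity and
\eqref{chi} give
$$
\E Y\ge\theta_n\sum_ib_i\,\omega(t_i/b_i)=\theta_n\omega(t).
$$
By the Cauchy--Schwarz inequality and \eqref{moments},
$\E Y^2\le\sum_i\E Y_i^2/b_i\le2\E Y$. Now use $1-\ee^{-x}\ge x-x^2/2$ with
$x=2\varepsilon Y$.
\end{proof}

\subsection*{Words}
We add binary words modulo $2$. Let $\one$ be the word of ones and $d_H$ the
normalized Hamming distance. The construction combines the complementation of
blocks in generalized Morse sequences \cite{Kea} with mod $2$ chains in a graph.
The latter device comes from homology covers \cite{AGS} and from quotients of the
Hamming cube by codes \cite{KN}.

\begin{proposition}\label{words}
There are lengths $L_n\to\infty$, linear subspaces $H_n\subset\F_2^{L_n}$
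containing $\one$, and distinct cosets $C_v$ of $H_n$, $v\in V_n$, with the
following properties. The elements of these cosets are called
\textbf{$n$-words}.
\begin{enumerate}
\item For $v\in V_{n+1}$, each word in $C_v$ is a concatenation of $n$-words. Their
empirical distribution is the average over $s$ of the uniform distributions on
$C_{v_s}$.
\item For $v,v'\in V_n$, the uniform distributions on $C_v$ and $C_{v'}$ have a
coupling with
$\E d_H\le\frac\varepsilon2(1+\varepsilon)\chi_1(\Delta_n(v,v'))$.
\item For $v,v'\in V_n$, $w\in C_v$ and $w'\in C_{v'}$, we have
$d_H(w,w')\ge d_n^-(\ell v,\ell v')$.
\item If $w,w',w''$ are $n$-words and $0<i<L_n$, then
$d_H\big(w,(w'w'')_{[i+1,i+L_n]}\big)\ge\frac14$.
\end{enumerate}
\end{proposition}

\begin{proof}
We carry two more objects through the induction. The first is a map from the
positions $\{1,\dots,L_n\}$ to $\Sigma_n$ that preserves the uniform measures.
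Through it we regard $S^1_{vv'}$ as a function of the position $k$. The second is a
family of random words $z_{vv'}=z_{v'v}\in C_v+C_{v'}$ with rational laws, such
that $z_{vv}=0$ and, at every position $k$,
\begin{equation}\label{moves}
\E(-1)^{z_{vv'}(k)}=\ee^{-R_{vv'}(k)},\qquad
\varepsilon S^1_{vv'}\le R_{vv'}\le\varepsilon(1+\varepsilon)S^1_{vv'}.
\end{equation}
These imply (2). Indeed, take $w$ uniform in $C_v$ and independent of $z_{vv'}$.
Then $w+z_{vv'}$ is uniform in $C_{v'}$, and position $k$ changes with probability
at most $R_{vv'}(k)/2$. Now use \eqref{moments}.

For $n=0$ take $L_0=1$ and $H_0=C_v=\F_2$. Suppose that level $n$ is constructed.

\emph{Step 1: the new words.} An edge is a two-element subset $e=\{v,v'\}$ of
$V_{n+1}$. Choose
$a_e\in[\varepsilon a^1_{vv'},\varepsilon(1+\varepsilon)a^1_{vv'}]$ with
$\ee^{-a_e}$ rational. For $1\le s\le N_n$, sample $z_{v_sv'_s}$ and independently
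add $\one$ with probability $(1-\ee^{-a_e})/2$. The result has a rational law on
$C_{v_s}+C_{v'_s}$. Represent this law as the empirical distribution of a list
$y(e,s,1),\dots,y(e,s,J)$, with one even number $J$ for all $e$ and $s$.

Fix $v^*\in V_{n+1}$. A \emph{slot} is a tuple $(s,\sigma,w,r)$, where
$1\le s\le N_n$, $\sigma=(\sigma_e)_e$ is a family of permutations of
$\{1,\dots,J\}$, $w\in C_{v^*_s}$, and $1\le r\le r_0$. A word of length $L_{n+1}$
is given by placing a word of length $L_n$ in each slot. The integer $r_0$ and the
order of the slots will be chosen in Step 3; nothing before that depends on them.
Since all the cosets have equal size, the entries $s$ and $\sigma_e$ of a uniform
slot are independent and uniform.

Let $w^*$ carry $w$ in the slot $(s,\sigma,w,r)$, and let $y_{e,j}$ carry
$y(e,s,\sigma_e(j))$ there. For a set $c$ of pairs $(e,j)$ put
$$
y_c=\sum_{(e,j)\in c}y_{e,j},\qquad
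\partial c=\sum_{(\{v,v'\},j)\in c}([v]+[v'])\in\F_2^{V_{n+1}}.
$$
Define
\begin{align*}
H_{n+1}&=\{y_c\colon\partial c=0\}+\{0,\one\},\\
C_v&=w^*+\{y_c\colon\partial c=[v^*]+[v]\}+\{0,\one\}.
\end{align*}
Each $C_v$ is a coset of $H_{n+1}$. Suppose that $\partial c=[v^*]+[v]$. Summing in
$\F_2^{L_n}/H_n$, we see that the content of the slot $(s,\sigma,w,r)$ in $y_c$ lies
in $C_{v^*_s}+C_{v_s}$. It does not depend on $w$. As $w$ varies, the content of
this slot in $w^*+y_c$ therefore runs through $C_{v_s}$ exactly once. The same
holds after adding $\one$. This proves (1).

If position $k$ of level $n$ is mapped to $\xi\in\Sigma_n$, map position $k$ of the
slot $(s,\sigma,w,r)$ to $(\xi,s)$. For $e=\{v,v'\}$ let $z_{vv'}=y_{e,j}$, with $j$
uniform. Then \eqref{moves} holds at level $n+1$, and the exponent at this position
is
$$
R_e(s,k):=a_e+R_{v_sv'_s}(k).
$$

\emph{Step 2: separation of the cosets.} Property (3) is trivial for $v=v'$. Let
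$w\in C_v$ and $w'\in C_{v'}$ with $v\ne v'$ in $V_{n+1}$. Then $w+w'$ equals $y_c$
or $y_c+\one$, where $\partial c=[v]+[v']$. Put $c_e=\{j\colon(e,j)\in c\}$. In the
graph formed by the edges with $|c_e|$ odd, exactly $v$ and $v'$ have odd degree.
So this graph contains a simple path $e_1,\dots,e_m$ from $v$ to $v'$.

Fix $s$ and a position $k$ inside a slot. The set
$B_e=\{j\colon y(e,s,j)_k=1\}$ has density $p_e=(1-\ee^{-R_e(s,k)})/2$. The average
over $\sigma$ of the sign $(-1)^{y_c}$ at this position is
$$
\prod_e\E(-1)^{|\sigma_e(c_e)\cap B_e|}.
$$
Suppose that $|c_e|$ is odd. As $J$ is even, we can pick $j\in c_e$ and
$j'\notin c_e$. The event that exactly one of $\sigma_e(j),\sigma_e(j')$ lies in
$B_e$ has probability at least $2p_e(1-p_e)$. Exchanging these two values
preserves the event and reverses the sign on it. Hence the factor indexed by $e$
has absolute value at most
$$
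1-2p_e(1-p_e)=\tfrac12\big(1+\ee^{-2R_e(s,k)}\big).
$$
We have $\frac{1+x}2\cdot\frac{1+y}2\le\frac{1+xy}2$ for $x,y\in[0,1]$. So the whole
product has absolute value at most $\frac12(1+\exp(-2\sum_iR_{e_i}(s,k)))$.
Averaging over $s$ and $k$ gives
$$
d_H(w,w')\ge\tfrac14\,\E\Big(1-\exp\Big(-2\varepsilon\sum_iS^1_{e_i}\Big)\Big).
$$
The right side is positive, since $\E S^1_{e_1}>0$. Thus the cosets are distinct,
and Lemma \ref{path} gives (3).

\emph{Step 3: the order of the slots.} For shifts not divisible by $L_n$, property
(4) at level $n+1$ follows slot by slot from (4) at level $n$. Consider the shifts
$iL_n$ with $0<i<P$, where $P$ is the number of slots.

The slots $(s,\sigma,w,r)$ and $(s,\sigma,w+\one,r)$ have complementary contents in
every $(n+1)$-word. Assign to each such pair two places of the form $l$ and
$P+1-l$, and let an independent fair sign decide which slot goes first. Fix $i$ and
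three $(n+1)$-words, specified by the contents of their slots. The quantity
$1-2d_H$ in (4) is then an average of $P$ terms in $[-1,1]$. The term with index
$l$ is a constant times the product of the signs attached to the places $l$ and
$l+i$ modulo $P$. It has mean zero unless $2l+i\equiv1\pmod P$, which holds for at
most two values of $l$. Changing one sign changes the average by at most $8/P$.

The bounded differences inequality \cite{McD} states that a function of
independent variables, with oscillation at most $b_j$ in the $j$-th variable,
exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum b_j^2)$. For
$P\ge8$ it gives
$$
\PP(1-2d_H>1/2)\le\ee^{-P/256}.
$$
The number of $(n+1)$-words does not depend on $r_0$, there are fewer than $P$
shifts, and $P$ is proportional to $r_0$. For large $r_0$, some order therefore
satisfies (4) for all triples of words and all shifts.
\end{proof}

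\section{Realization of decomposable distances}

\begin{theorem}[Realization]\label{upper}
Let $(K,D)$ be a decomposable pair, $\psi$ a gauge and $\kappa>1$. There is a
subshift model of $K$ such that, for all $x,y\in\partial_eK$,
$$
\omega(\psi(D(x,y)))\le W(\mu_x,\mu_y)\le\kappa\,\omega(\psi(D(x,y))).
$$
The same bounds hold for a constant multiple of $\bar d(\mu_x,\mu_y)$.
\end{theorem}

\begin{proof}
We use the words of Proposition \ref{words}. The label of a word in $C_v$ is
$\ell(v)$. For $m\in\calP(Q_n)$, let $U_n(m)$ be the law of a uniform word in $C_v$,
where $v$ has law $u_n(m)$. By property (1), the $n$-words in any $(n+1)$-word with
label $q$ have empirical distribution $U_n(\pi_nq)$. In particular, every $n$-word
occurs in every $(n+1)$-word.

\emph{The subshift and its simplex.} Let $X$ be the set of $a\in\{0,1\}^\Z$ each of
whose finite subwords occurs in an $n$-word for some $n$. Let $T$ be the shift. By
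compactness, $X$ is nonempty and each of its points is a concatenation of
$n$-words for every $n$. Hence every point contains every $n$-word, and $X$ is
minimal. By property (4), an $n$-word can occur in such a concatenation only as
one of its members. So the decomposition is unique, and the $n$-word covering the
origin, together with its position, depends continuously on the point.

For $\mu\in\calP_\Z(X)$, let $m_n(\mu)$ be the law of the label of this word. By
invariance, the position of the origin in the word is uniform and independent of
the word. Applying this at level $n+1$, we find that the $n$-word at the origin has
law $U_n(\pi_nm_{n+1}(\mu))$. Thus $m_n(\mu)=\pi_nm_{n+1}(\mu)$. Since
$L_n\to\infty$, the sequence $(m_n(\mu))$ determines $\mu$.

Conversely, let $(m_n)$ be a compatible sequence. For each $n$-word $w$, fix
$a^w\in X$ with $w$ at the positions $0,\dots,L_n-1$. Let $\mu^{(n)}$ be the law of
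$T^ia^w$, where $w$ has law $U_n(m_n)$ and $i$ is independent and uniform in
$\{0,\dots,L_n-1\}$. Under $\mu^{(n)}$, the label at level $k\le n$ has law $m_k$.
Every limit point of $(\mu^{(n)})$ is invariant, so the sequence converges to the
unique invariant measure with these label laws.

Therefore $\mu\mapsto(m_n(\mu))$ is an affine homeomorphism onto the projective
limit. Proposition \ref{finite}(2) now gives an affine homeomorphism
$x\mapsto\mu_x$ of $K$ onto $\calP_\Z(X)$ with $m_n(\mu_x)=\gamma_nx$.

\emph{The upper bound.} Let $x,y\in\partial_eK$, and put $t=\psi(D(x,y))$. We
combine Proposition \ref{finite}(3), Lemma \ref{blocks} and property (2). By the
concavity of $\chi_1$ and \eqref{chi}, they give a coupling $(w,w')$ of
$U_n(\gamma_nx)$ and $U_n(\gamma_ny)$ with
$$
\E d_H(w,w')\le\frac\varepsilon2(1+\varepsilon)\chi_1(g(t))
\le\frac\varepsilon2\cdot\frac{1+\varepsilon}{1-\varepsilon}\,\omega(t).
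$$
Any limit point of the laws of $(T^ia^w,T^ia^{w'})$ is an invariant plan between
$\mu_x$ and $\mu_y$. So $\bar d(\mu_x,\mu_y)$ obeys the same bound.

\emph{The lower bound.} Let $(a,b)$ be distributed according to any invariant plan
between $\mu_x$ and $\mu_y$. Let $q_n,q_n'$ be the labels of the $n$-words at the
origin in $a$ and $b$, and let $I$ be the interval occupied by the first of these
words. By invariance, $\PP(a_0\ne b_0)=\E\,d_H(a_I,b_I)$. If the two decompositions
are aligned, property (3) gives $d_H(a_I,b_I)\ge d_n^-(q_n,q_n')$. If they are not,
property (4) gives the same bound, since $d_n^-\le1/4$. Hence, for $k\le n$,
$$
\PP(a_0\ne b_0)\ge\frac\varepsilon2(1-2\varepsilon)\,\theta_n\,
\E\,\omega\big(\psi(D_{F_k}(q_n,q_n'))\big).
$$
By Proposition \ref{finite}(3) and (C2), $q_n\to x$ and $q_n'\to y$ in probability.
The function $D_{F_k}$ is continuous, so we may let $n\to\infty$ and then
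$k\to\infty$. Altogether,
$$
(1-2\varepsilon)\,\omega(t)\le\frac2\varepsilon\,\bar d(\mu_x,\mu_y)
\le\frac{1+\varepsilon}{1-\varepsilon}\,\omega(t).
$$

Finally, give $X$ the metric
$d(a,b)=\sum_{i\in\Z}\varepsilon^{|i|}1_{\{a_i\ne b_i\}}$. By invariance of the
plans, $W=\frac{1+\varepsilon}{1-\varepsilon}\,\bar d$. It remains to take
$\varepsilon$ small and to rescale $d$.
\end{proof}

The case $\psi(t)=t$ is Theorem \ref{intro}(2). We can now show that the two
bounds match for every gauge.

\begin{theorem}[Main theorem]\label{main}
For a gauge $\varphi$, the following conditions are equivalent.
\begin{enumerate}
\item Every decomposable pair $(K,D)$ has a subshift model with
$W(\mu_x,\mu_y)\asymp\varphi(D(x,y))$ on $\partial_eK$.
\item The simplex $K_*$ has a model with
$W(\mu_x,\mu_y)\asymp\varphi(D_*(x,y))$ on $\partial_eK_*$.
\item There is a constant $C$ such that $\Gamma(s)\le C\,\Gamma(t)$ for
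$0<t\le s\le1$, where
$$
\Gamma(t):=\frac{\varphi(t)}{t\log(\ee/\varphi(t))}.
$$
\item There is a gauge $\psi$ with $\varphi\asymp\omega\circ\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and Theorem \ref{upper} shows that (4) implies (1).

Assume (2), and rescale so that $d\le1$. Then $M_-\ge c_1\varphi$ and
$M_+\le c_2\varphi$ with $c_1,c_2>0$. Theorem \ref{lower} applies to all
sufficiently small $s=2^{-a}$, and its parameter $k$ is at most a constant times
$\log(\ee/\varphi(s))$. So there is $c_3>0$ such that, for these $s$ and all
$t=2^{-h}\le s$,
$$
\frac{\varphi(t)}t\ge c_3\frac{\varphi(s)}s
\left(1+\frac{\log(s/t)}{\log(\ee/\varphi(s))}\right)
\ge c_3\frac{\varphi(s)}s\cdot\frac{\log(\ee/\varphi(t))}{\log(\ee/\varphi(s))}.
$$
The last step uses $\varphi(t)\ge\varphi(s)t/s$. Thus $\Gamma(t)\ge c_3\Gamma(s)$.
Changing the argument of $\Gamma$ by a factor of at most $2$ changes its value by a
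bounded factor, so (3) follows.

Assume (3), and put $\psi_0=\omega^{-1}\circ\varphi$ on $[0,1]$. If $u=\omega(t)$
and $L=\log(\ee/t)$, then $\log(\ee/u)=L-\log L\in[L/2,L]$. Hence
$\omega^{-1}(u)\asymp u/\log(\ee/u)$, and so $\psi_0(t)/t\asymp\Gamma(t)$. Since
$\psi_0$ is nondecreasing, (3) gives a constant $C'$ with
$$
\psi_0(s)\le\psi_0(t)(1+C's/t)\qquad(0\le s\le 1,\ 0<t\le1).
$$
The right side is affine in $s$. The least concave majorant $\psi$ of $\psi_0$
therefore satisfies $\psi_0\le\psi\le\min\{1,(1+C')\psi_0\}$. It is a gauge, and
$\varphi\le\omega\circ\psi\le(1+C')\varphi$. This proves (4).
\end{proof}

\begin{example}
Let $\varphi$ be a gauge with $\varphi(t)\asymp t\log^a(\ee/t)$, where $a\ge0$.
Then $\Gamma(t)\asymp\log^{a-1}(\ee/t)$, so the conditions of Theorem \ref{main}
hold exactly when $a\ge1$. The case $a=0$ is the question posed in the
introduction.
\end{example}

\end{document}
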